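\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amsthm,amsfonts,mathtools}
\usepackage{hyperref}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\defas}{\coloneqq}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\title{Short Proofs of Two Limit Theorems\\ for Random Games on Directed Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two players move a token on an acyclic directed graph of bounded degree whose vertices carry i.i.d.\ payoffs in $[0,1]$. Attia, Lichev, Mitsche, Saona and Ziliotto proved that the value of this zero-sum game concentrates around a constant in two cases: when the game is weakly transitive and $\delta$-transient, and when the graph is the $d$-ary tree. We give short proofs of both theorems that use no subadditivity theorem. In the first case, a single inequality for exponential moments yields the limit, its independence of the initial state, the rate of convergence and the tail bound. It also covers every weakly transitive graph with linear transient speed and sub-exponential growth. On the tree, a direct induction gives a double-exponential tail bound with an error term of order $n^{-1/2}$ for the $n$-stage game.
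\end{abstract}

\section{Introduction}

In the \emph{percolation games} of Garnier and Ziliotto~\cite{GZ}, two players with opposite interests move a token through a field of random payoffs on $\mathbb Z^d$, which both of them see in advance. The object of study is the value $V_n$ of the game in which Player~1 receives the average of the first $n$ payoffs. If the payoffs are bounded and i.i.d.\ and the token always advances in a fixed direction, then $V_n$ tends almost surely (a.s.) to a constant~\cite{GZ}. This model has since been developed towards the homogenization of Hamilton--Jacobi equations~\cite{DSZ} and towards one-player problems~\cite{GV}.

Attia, Lichev, Mitsche, Saona and Ziliotto~\cite{ALMSZ} replaced the lattice by an acyclic directed graph. They proved convergence, with a rate and a tail bound, for weakly transitive $\delta$-transient games and for the $d$-ary tree. On the tree, the law of large numbers itself goes back to Devroye and Kamoun~\cite{DK}, and Angel, Ray and Spinka~\cite{ARS} have obtained much finer results for uniform $\pm1$ payoffs.

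The proofs in~\cite{GZ,ALMSZ} share one scheme. Concentration and a union bound are used to estimate the expected minimum of $V_n$ over all reachable states. This makes $-n\EE[V_n]$ almost subadditive, and a theorem of de Bruijn and Erd\H{o}s~\cite{BE} provides the limit. The rate is then recovered by summing errors over dyadic scales, once for each player. In~\cite{ALMSZ}, a further concentration argument compares different initial states.

In this paper, we replace these steps by one induction, which compares the $kn$-stage game directly with the $n$-stage game. The error does not depend on $k$, so there is nothing to sum over scales, and the limit and the rate are obtained together. We recover both theorems of~\cite{ALMSZ} with somewhat better bounds.

Several ingredients come from earlier work. Grouping the payoffs into blocks that are visited at most once, and concatenating optimal strategies, are ideas of~\cite{GZ,ALMSZ}. Approximate submultiplicativity of exponential moments was used by Alexander~\cite{Ale} in first-passage percolation, and by Armstrong, Cardaliaguet and Souganidis~\cite{ACS} in homogenization, to bound the rate of convergence to a limit already known to exist. Here it produces the limit as well. Our main observation is that it needs no independence between the beginning and the remainder of the game: it is enough to apply the bounded difference inequality to the \emph{long} game while averaging only over the payoffs of the \emph{short} one. On the tree, we use the minimax recursion of Pearl~\cite{Pea} in the manner of~\cite[Proposition~3.1]{ARS}.

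\section{Preliminaries}

We work in the model of~\cite{ALMSZ}. Let $\Gamma$ be a directed graph on a countably infinite set $Z$ of \emph{states}, with bounded degrees, no directed cycle and no vertex of out-degree $0$. The \emph{payoffs} $(G_z)_{z\in Z}$ are i.i.d.\ with values in $[0,1]$, and are revealed to both players before play begins. In the \emph{directed game} started at $z_0=z$, the players alternately move a token along an outgoing edge, Player~1 moving first. This produces a path $z_0,z_1,z_2,\dots$ Set $W_0(z)\defas0$ and, for $n\ge1$,
\[
 W_n(z)\defas\max_\sigma\min_\tau\sum_{i=1}^nG_{z_i}=\min_\tau\max_\sigma\sum_{i=1}^nG_{z_i},
 \qquad V_n(z)\defas\frac{W_n(z)}n,
\]
where $\sigma$ and $\tau$ range over the strategies of Players~1 and~2. The two expressions for $W_n(z)$ agree by backward induction.

Write $Z^{(n)}(z)$ for the set of states reachable from $z$ in at most $n$ moves, including $z$, and put
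\[
 B(n)\defas\max_{z\in Z}|Z^{(n)}(z)|.
\]
Two states are \emph{equivalent} if the subgraphs induced by the states reachable from them are isomorphic. Each of the two states is the only source of its subgraph, so the isomorphism matches them. Hence $W_n$ has the same law at equivalent states.

\begin{definition}\label{def:wt}
The graph $\Gamma$ is \emph{weakly transitive} if there are a state $z^*$ and an integer $M\ge 0$ such that, from any initial state, either player can force the token to occupy a state equivalent to $z^*$ after an even number $\ell\le M$ of moves.
\end{definition}

All graphs below are weakly transitive. We fix $z^*$ and $M$, and set $v_n\defas\EE[V_n(z^*)]$.

\subsection{Games with sub-exponential expansion}

A partition $(Z_i(z))_{i\ge0}$ of $Z$ is \emph{adapted} to $z$ if $Z_0(z)=\{z\}$ and every directed path from $z$ visits each part at most once. Given a family consisting of one such partition for each $z$, its \emph{transient speed} $h(n)$ is the least integer $m$ such that $Z^{(n)}(z)\subseteq Z_0(z)\cup\dots\cup Z_m(z)$ for all $z$. We only consider families for which $h$ is finite. A path of $n$ moves meets $n+1$ parts, so $h(n)\ge n$.

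\begin{definition}\label{def:transient}
Let $\delta\in(0,1/2)$. A family of adapted partitions is \emph{$\delta$-adapted} if there are numbers $\eps_n>0$ with
\[
 \eps_n+B(2n)\exp\left(-\frac{\eps_n^2n^2}{2h(n)}\right)=O(n^{-\delta}).
\]
A game that admits such a family is \emph{$\delta$-transient}.
\end{definition}

For any family of adapted partitions, our error term is
\begin{equation}\label{eq:r}
 r_n\defas\frac{M+1+\sqrt{h(n)L_n/2}}{n},\qquad\text{where }L_n\defas\log\big(B(M)B(n)\big).
\end{equation}

\subsection{\texorpdfstring{Games on $d$-ary trees}{Games on d-ary trees}}

In the \emph{$d$-ary tree}, each vertex has $d\ge2$ children and edges point from parents to children. All states are equivalent, so we write $W_n$ and $V_n$ when only the law matters.

\subsection{Main results}

The first theorem contains~\cite[Theorem~1]{ALMSZ}, whose bound is~\eqref{eq:original}.

\begin{theorem}\label{thm:1}
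Consider a weakly transitive directed game with i.i.d.\ payoffs in $[0,1]$, and a family of adapted partitions with transient speed $h$.
\begin{enumerate}
\item[(i)] If $\inf_n r_n=0$, then there is a constant $v_\infty\in[0,1]$ such that $V_n(z)\to v_\infty$ a.s.\ for every $z\in Z$. Moreover, for all $n\ge1$, $t\ge0$ and $z\in Z$,
\[
 \PP\big(|V_n(z)-v_\infty|\ge t+2r_n\big)\le2\exp\left(-\frac{2t^2n^2}{h(n)}\right).
\]
\item[(ii)] If the family is $\delta$-adapted for some $\delta\in(0,1/2)$, then $r_n=O(n^{-\delta})$. Thus (i) applies, and there is $K>0$ such that, for all $n\ge1$, $t\ge0$ and $z\in Z$,
\begin{equation}\label{eq:original}
 \PP\big(|V_n(z)-v_\infty|\ge t+Kn^{-\delta}\big)\le2\exp\left(-\frac{t^2n^2}{2h(n)}\right).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}
Suppose that $h(n)=O(n)$. Then part (i) applies whenever $\log B(n)=o(n)$, whereas $\delta$-transience requires $\log B(n)=O(n^{1-2\delta})$. If $B$ grows polynomially, then $r_n=O(\sqrt{\log n/n})$, which is the order obtained in~\cite{GZ} on $\mathbb Z^d$.
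\end{remark}

The second theorem concerns trees.

\begin{theorem}\label{thm:2}
Consider the directed game on the $d$-ary tree, $d\ge2$, with i.i.d.\ payoffs in $[0,1]$. There are constants $v_\infty\in[0,1]$ and $K=K(d)>0$ such that $V_n\to v_\infty$ a.s.\ and, for all $n\ge1$ and $t\ge0$,
\[
 \PP\big(|V_n-v_\infty|\ge t+Kn^{-1/2}\big)\le\exp\big(-d^{\,tn/2}\big).
\]
\end{theorem}

This contains~\cite[Theorem~2]{ALMSZ}. Indeed, replacing $t$ by $2t^2$ and using $\log d>1/4$ gives, for every $\delta\in(0,1/2)$,
\[
 \PP\big(|V_n-v_\infty|\ge t+2t^2+Kn^{-\delta}\big)\le\exp\big(-d^{\,t^2n}\big)\le\exp\left(-\frac16\exp\left(\frac{t^2n}4\right)\right).
\]

\paragraph{Outline of the proofs.}
We fix $n$ and show, by induction on $k$, that $V_{kn}(z)$ is unlikely to be far from a short interval centered at $v_n$. For Theorem~\ref{thm:1} the induction bounds an exponential moment, and for Theorem~\ref{thm:2} it bounds a tail probability. Letting $k\to\infty$ places all accumulation points of the values in this interval. Since $n$ is arbitrary, the limit exists and lies in all the intervals. The case $k=1$ then gives the tail bound.

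\paragraph{Perspectives.}
It is asked in~\cite{ALMSZ} whether the value converges on every weakly transitive graph. We do not settle this question: under exponential growth, $r_n$ stays bounded away from $0$.

\paragraph{Plan of the paper.}
Section~\ref{sec:classical} recalls the one concentration inequality that we need. Sections~\ref{sec:thm1} and~\ref{sec:thm2} contain the proofs of Theorems~\ref{thm:1} and~\ref{thm:2}, respectively.

\section{Classical results}\label{sec:classical}

Hoeffding's lemma~\cite{Hoe} states that a random variable $X$ with values in an interval of length $1$ satisfies $\EE[e^{\lambda X}]\le\exp(\lambda\EE[X]+\lambda^2/8)$ for all $\lambda\in\RR$. It implies the exponential-moment form of the bounded difference inequality~\cite{McD}.

\begin{lemma}\label{lem:bd}
Let $X=f(Y_1,\dots,Y_m)$, where $Y_1,\dots,Y_m$ are independent random vectors and $f$ is measurable. Suppose that changing one argument changes $f$ by at most $1$. Then, for all $\lambda\in\RR$,
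\[
 \EE[e^{\lambda X}]\le\exp\big(\lambda\EE[X]+\lambda^2m/8\big).
\]
\end{lemma}

Indeed, apply Hoeffding's lemma in the variable $Y_m$. The average of $f$ over $Y_m$ satisfies the same hypothesis in the other $m-1$ variables, and induction applies.

\section{\texorpdfstring{$\delta$-transient games: proof of Theorem~\ref{thm:1}}{Transient games: proof of Theorem 1}}\label{sec:thm1}

We start with three comparisons that hold for every realization of the payoffs. Let $S(z)$ be the set of states in $Z^{(M)}(z)$ that are equivalent to $z^*$.

\begin{lemma}\label{lem:compare}
For all integers $n,N\ge0$ and all $z\in Z$,
\begin{gather}
 0\le W_{n+N}(z)-W_N(z)\le n,\label{eq:length}\\
 \min_{y\in Z^{(n)}(z)}W_N(y)-1\le W_{n+N}(z)-W_n(z)\le\max_{y\in Z^{(n)}(z)}W_N(y)+1,\label{eq:split}\\
 \min_{y\in S(z)}W_N(y)-M\le W_N(z)\le\max_{y\in S(z)}W_N(y)+M.\label{eq:reset}
\end{gather}
\end{lemma}

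\begin{proof}
Along any path, $n$ extra stages add between $0$ and $n$ to the total payoff. This gives~\eqref{eq:length}.

If $n$ is even, either player can play optimally in the $n$-stage game and then optimally in the $N$-stage game from the state reached. This gives~\eqref{eq:split} without the terms $\pm1$. If $n$ is odd, apply the even case to $(n-1,N+1)$, and use that $W_n-W_{n-1}$ and $W_{N+1}-W_N$ lie in $[0,1]$.

For~\eqref{eq:reset}, let a player force the token to some $y\in S(z)$ in an even number $\ell\le M$ of moves, and then play optimally in the $N$-stage game from $y$. The total payoffs over stages $1,\dots,N$ and over stages $\ell+1,\dots,\ell+N$ differ by at most $\ell$.
\end{proof}

The next lemma is the main step. It needs no assumption on the growth of $\Gamma$.

\begin{lemma}\label{lem:key}
For all integers $n,k\ge1$, all $t\ge0$ and all $z\in Z$,
\[
 \PP\big(|V_{kn}(z)-v_n|\ge r_n+t\big)\le2\exp\left(-\frac{2kt^2n^2}{h(n)}\right).
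\]
\end{lemma}

\begin{proof}
Fix $n$ and $\lambda\in\RR$. Write $h=h(n)$ and $A=Z^{(n)}(z^*)$, and for $N\ge0$ put
\[
 F_N\defas\sup_{z\in Z}\EE\big[e^{\lambda W_N(z)}\big].
\]
Let $\EE_A$ denote the average over $(G_y)_{y\in A}$ with all other payoffs held fixed. Since $W_n(z^*)$ depends only on the payoffs in $A$, we have $\EE_A[W_n(z^*)]=nv_n$.

The payoff at $z^*$ is never collected, and the rest of $A$ splits into the $h$ blocks $A\cap Z_i(z^*)$, $1\le i\le h$. A path from $z^*$, \emph{whatever its length}, visits each block at most once. Hence changing the payoffs in one block changes $W_{n+N}(z^*)$ by at most $1$. Using Lemma~\ref{lem:bd}, then~\eqref{eq:split}, and then Jensen's inequality, we get
\begin{align*}
 \EE_A\big[e^{\lambda W_{n+N}(z^*)}\big]
 &\le e^{\lambda^2h/8}\exp\Big(\EE_A\big[\lambda W_{n+N}(z^*)\big]\Big)\\
 &\le e^{\lambda^2h/8+\lambda nv_n+|\lambda|}\exp\Big(\EE_A\Big[\max_{y\in A}\lambda W_N(y)\Big]\Big)\\
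 &\le e^{\lambda^2h/8+\lambda nv_n+|\lambda|}\sum_{y\in A}\EE_A\big[e^{\lambda W_N(y)}\big].
\end{align*}
The last sum has expectation at most $B(n)F_N$. Moreover, by~\eqref{eq:reset}, every state $z$ satisfies
\[
 e^{\lambda W_{n+N}(z)}\le e^{M|\lambda|}\sum_{y\in S(z)}e^{\lambda W_{n+N}(y)},
\]
where the sum has at most $B(M)$ terms, each distributed as $e^{\lambda W_{n+N}(z^*)}$. Taking expectations in these two displays gives
\begin{equation}\label{eq:recursion}
 F_{n+N}\le\exp\big(\lambda nv_n+(M+1)|\lambda|+\lambda^2h/8+L_n\big)\,F_N.
\end{equation}
As $F_0=1$, applying~\eqref{eq:recursion} $k$ times yields
\[
 \EE\big[e^{\lambda(W_{kn}(z)-knv_n)}\big]\le\exp\Big(k\big((M+1)|\lambda|+\lambda^2h/8+L_n\big)\Big).
\]
For $u>0$, Markov's inequality with $\lambda=\pm4u/h$ now shows that
\[
 \PP\big(|W_{kn}(z)-knv_n|\ge k(M+1+u)\big)\le2\exp\big(k(L_n-2u^2/h)\big).
\]
Take $u=nt+\sqrt{hL_n/2}$. Then $M+1+u=n(r_n+t)$ and $2u^2/h\ge L_n+2t^2n^2/h$, which proves the lemma.
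\end{proof}

An estimate of this kind identifies the limit. We state this separately in order to use it again on trees.

\begin{lemma}\label{lem:limit}
Let $(\rho_n)_{n\ge1}$ be positive numbers with $\inf_n\rho_n=0$. Suppose that
\[
 \sum_{k\ge1}\PP\big(|V_{kn}(z)-v_n|>\rho_n+t\big)<\infty\qquad\text{for all }n\ge1,\ t>0,\ z\in Z.
\]
Then there is a constant $v_\infty\in[0,1]$ such that $V_N(z)\to v_\infty$ a.s.\ for every $z$, and $|v_n-v_\infty|\le\rho_n$ for every $n$.
\end{lemma}

\begin{proof}
If $kn\le N<(k+1)n$, then $|V_N(z)-V_{kn}(z)|\le n/N$ by~\eqref{eq:length}. Apply the Borel--Cantelli lemma for each $n$ and each rational $t>0$. Almost surely, all accumulation points of the $[0,1]$-valued sequence $(V_N(z))_{N\ge1}$ lie in
\[
 \bigcap_{n\ge1}\,[v_n-\rho_n,\,v_n+\rho_n].
\]
This set is therefore non-empty. It is deterministic, does not depend on $z$, and has at most one point because $\inf_n\rho_n=0$. That point is $v_\infty$.
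\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:1}]
(i) By Lemma~\ref{lem:key}, we may apply Lemma~\ref{lem:limit} with $\rho_n=r_n$. This gives the convergence and $|v_n-v_\infty|\le r_n$. The tail bound follows from Lemma~\ref{lem:key} with $k=1$.

(ii) For large $n$, the second term in Definition~\ref{def:transient} is at most $1$, so $h(n)\log B(2n)\le\eps_n^2n^2/2$. Also, $L_n\le2\log B(2n)$ once $n\ge M$. Hence, for large $n$,
\[
 r_n\le\frac{M+1}n+\eps_n=O(n^{-\delta}).
\]
Now~\eqref{eq:original} follows from (i) with $K=2\sup_nn^\delta r_n$.
\end{proof}

\section{\texorpdfstring{Games on trees: proof of Theorem~\ref{thm:2}}{Games on trees: proof of Theorem 2}}\label{sec:thm2}

On the tree, a tail probability decays double-exponentially once it falls below the constant
\[
 c\defas\frac1{ed^2}.
\]
The following lemma is a two-sided version of the recursion in~\cite[Proposition~3.1]{ARS}, at a fixed horizon and for general payoffs in $[0,1]$.

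\begin{lemma}\label{lem:boost}
Let $N\ge0$, $a\in\RR$ and $x\ge0$. If $\PP(|W_N-a|>x)\le c$, then for every integer $j\ge0$,
\[
 \PP\big(|W_N-a|>x+2j\big)\le d^{-2}\exp(-d^{\,j}).
\]
\end{lemma}

\begin{proof}
Arrange the values of $W_N$ at the grandchildren of a vertex $z$ in a $d\times d$ matrix, with one row for each child. The entries are independent copies of $W_N$. Let $U$ be the largest row minimum. The first two payoffs have sum in $[0,2]$, so $U\in[W_{N+2}(z)-2,W_{N+2}(z)]$. By~\eqref{eq:length}, $W_N(z)$ lies in the same interval, and thus $|W_N(z)-U|\le2$.

Let $s\ge0$ and $p_\pm\defas\PP(\pm(W_N-a)>s)$. If $|U-a|>s$, then either some row has all its entries above $a+s$, or every row has an entry below $a-s$. Therefore
\[
 \PP\big(|W_N-a|>s+2\big)\le d\,p_+^d+(d\,p_-)^d\le d^d(p_++p_-)^d.
\]
So $q(s)\defas d^2\,\PP(|W_N-a|>s)$ satisfies $q(s+2)\le d^{2-d}q(s)^d\le q(s)^d$. Iterating from $q(x)\le1/e$ proves the lemma.
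\end{proof}

We now prove the counterpart of Lemma~\ref{lem:key}.

\begin{lemma}\label{lem:tree}
There are positive numbers $R_n=O(\sqrt n)$, depending only on $n$ and $d$, such that for all integers $n\ge1$ and $k,j\ge0$,
\begin{equation}\label{eq:tree}
 \PP\big(|W_{kn}-knv_n|>kR_n+2j\big)\le d^{-2}\exp(-d^{\,j}).
\end{equation}
\end{lemma}

\begin{proof}
Lemma~\ref{lem:bd}, with one block for each of the first $n$ levels, and Markov's inequality give $\PP(|W_n-nv_n|>x)\le2e^{-2x^2/n}$ for $x>0$. Since $B(n)\le d^{n+1}$, we can choose $x_n=O(\sqrt n)$ and a positive integer $j_n=O(\log(n+1))$, both depending only on $n$ and $d$, such that
\[
 \PP\big(|W_n-nv_n|>x_n\big)\le\frac c2
 \qquad\text{and}\qquad
 B(n)\,d^{-2}\exp(-d^{\,j_n})\le\frac c2.
\]
Set $R_n\defas x_n+2j_n+1$. We argue by induction on $k$, the case $k=0$ being trivial. By~\eqref{eq:split},
\[
 |W_{(k+1)n}(z)-(k+1)nv_n|\le|W_n(z)-nv_n|+\max_{y\in Z^{(n)}(z)}|W_{kn}(y)-knv_n|+1.
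\]
The first term on the right exceeds $x_n$ with probability at most $c/2$. By the induction hypothesis and a union bound, the second exceeds $kR_n+2j_n$ with probability at most $c/2$. Hence the left side exceeds $(k+1)R_n$ with probability at most $c$, and Lemma~\ref{lem:boost} gives~\eqref{eq:tree} for $k+1$ and all $j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:2}]
Taking $j=\lfloor knt/2\rfloor$ in~\eqref{eq:tree} verifies the hypothesis of Lemma~\ref{lem:limit} with $\rho_n=R_n/n$. So $V_n$ converges a.s.\ to a constant $v_\infty\in[0,1]$, and $|v_n-v_\infty|\le R_n/n$.

Let $K\defas\sup_n(2R_n+2)/\sqrt n$, fix $n\ge1$ and $t\ge0$, and put $j=\lceil nt/2\rceil$. If $|V_n-v_\infty|\ge t+Kn^{-1/2}$, then
\[
 |W_n-nv_n|\ge nt+R_n+2>R_n+2j.
\]
By~\eqref{eq:tree} with $k=1$, this has probability at most $\exp(-d^{\,tn/2})$.
\end{proof}

\end{document}
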